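# Fresh Hennessy-Milner Logic with Restarts: Tight Space Bounds and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandukara and Tzevelekos model check their logic μFHML on fresh-register automata in exponential time. In their setting, the formula and the automaton judge freshness against the same history. We show that the bound depends on this. We add one operator, which restarts the history seen by the formula. It lets us say, at an arbitrary configuration, that there is an infinite path of distinct names, which μFHML cannot do.

If recursion does not cross restarts and these are nested at most $k\ge1$ deep, model checking is $k$-EXPSPACE-complete, already on one fixed automaton with one state and no stored names. With no bound on the nesting it is TOWER-complete. If recursion may cross restarts, it is undecidable with one fixpoint and one restart. Bounding the numbers of registers and variables saves exactly one exponential at depth $k$. On automata without globally fresh transitions, the whole logic stays in EXPTIME.

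## 1 Introduction

Register automata [11] describe systems that handle *names*: data values that can be stored and compared for equality. Fresh-Register Automata (FRAs) [18] can also require a name to be new, that is, outside the *history* of names read so far. This makes them a basic model of name generation. It also gives them infinitely many configurations up to renaming, since histories grow without bound.

Bandukara and Tzevelekos [2] introduced μFHML, a modal μ-calculus with name quantifiers, parameterised recursion and a fresh quantifier И. They obtain an exponential model checking procedure by cutting histories down to linear size. One of their motivating properties, which comes from [7, 12], is:

> *Some infinite path carries pairwise distinct names.* (#Path)

From the empty history, #Path is expressed by $\nu X.И x.\langle x\rangle X$. From other configurations this formula asks too much, because it also forbids names that were read before the path began. Yet #Path makes sense at every configuration, and [2, Example 8] evaluates it at all of them. This reading is needed as soon as #Path occurs inside another specification, such as "#Path holds at every reachable configuration".

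The natural repair is an operator $\mathsf{now}$, after which И means "not read since this point". The automaton keeps its own history. We determine how much of the result of [2] survives this repair. Call a formula *stratified* if no recursion variable is separated from its binder by a $\mathsf{now}$, and call the nesting depth of $\mathsf{now}$ its *depth*. Our contributions are as follows.

- We show that no μFHML formula defines #Path on all FRA configurations, whereas a formula of depth 1 does. Each further level of stratified depth adds expressive power.
- We determine the complexity of model checking on FRAs, as in the table below.
- We show that histories can no longer be cut down. A stratified sentence of depth $k\ge1$ can test divisibility of the history size by a $(k+1)$-fold exponential number, and this height is optimal.
- We show that the cost comes from having both histories. Without globally fresh transitions, model checking is in EXPTIME for all formulas.

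| Formulas | General case | Fixed sentence, boundedly many registers |
|---|---|---|
| depth 0 (μFHML) | in EXPTIME [2] | in P [2] |
| stratified, depth $k\ge1$ | $k$-EXPSPACE-complete | $(k-1)$-EXPSPACE-complete |
| stratified | TOWER-complete | determined by the depth, as above |
| arbitrary | undecidable | undecidable |

The lower bounds in the middle column hold on one fixed one-state automaton. In the last column, upper bounds hold for every sentence and lower bounds for a suitable one, whose recursion variables have arity zero. All lower bounds start from the empty history. Here 0-EXPSPACE is PSPACE.

**Related work.** The closest works are [2] and the history-dependent nominal μ-calculus of Eberhart and Klin [7]. Both obtain decidability with a single history. It belongs to the system in [2] and to the semantics of formulas in [7]; see [2, Remark 18]. To our knowledge, the complexity of having both has not been determined before. Klin and Łełyk [12] showed that #Path is not definable in history-free μ-calculi with atoms, and that model checking CTL\* with atoms is undecidable. Our operator is modelled on the "from now on" operator of temporal logics with forgettable past [13].

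Several of our tools are known. Grigore and Tzevelekos [9] use histories as counters, in automata that can reset histories and move names between them. Our undecidability proof uses Minsky's prime coding [14]. Checking a computation table by a game goes back to [5]. At depth 1 our lower bound essentially follows that of Jančar, Osička and Sawa [10] for existential countdown games, and our upper bound is close to those for one-counter [16] and periodic temporal [1] parity games. Building ever longer yardsticks is Stockmeyer's method [17]. The main new steps are Lemmas 17 and 22, which show that each nested restart is worth exactly one exponential.

## 2 Fresh-register automata and marked configurations

Fix a countably infinite set $\mathbb A$ of names. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(n^{O(1)})$. The class TOWER consists of those decidable in time, or equivalently space, $\exp_{e(n)}(1)$ for an elementary function $e$ [15]. Hardness refers to elementary reductions for TOWER and to polynomial-time reductions otherwise.

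**Definition 1** ([18, 2]). An *$r$-FRA* is a tuple $\mathcal A=\langle Q,\mathrm{av},\Sigma,\delta\rangle$. The sets $Q$ of states and $\Sigma$ of tags are finite, and $\mathrm{av}(q)\subseteq[1,r]$ lists the registers available at $q$. Transitions in $\delta$ have the form $q\xrightarrow{t,\ell}q'$, where $t\in\Sigma$ and $\ell\in\{i,i^\bullet,i^\circledast\}$ for a register $i$. We require $\mathrm{av}(q')\subseteq\mathrm{av}(q)\cup\{i\}$, and $i\in\mathrm{av}(q)$ if $\ell=i$.

A *configuration* $(q,\rho,H)$ consists of a state, an injection $\rho:\mathrm{av}(q)\to\mathbb A$ and a finite history $H\supseteq\mathrm{rng}(\rho)$. The transition above can read $(t,a)$ if

- $\ell=i$ and $a=\rho(i)$; or
- $\ell=i^\bullet$ and $a\notin\mathrm{rng}(\rho)$; or
- $\ell=i^\circledast$ and $a\notin H$.

It then leads to $(q',\rho[i\mapsto a]{\upharpoonright}\mathrm{av}(q'),H\cup\{a\})$.

The size $|\mathcal A|$ counts $r$ in unary. Transitions labelled $i^\circledast$ are *globally fresh*. An FRA is *storeless* if $r=1$ and no register is ever available. In a storeless FRA, $1^\bullet$ reads any name.

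**Definition 2.** A *marked configuration* is a tuple $(q,\rho,H,K)$, where $(q,\rho,H)$ is a configuration and $K\subseteq H$. Steps are as in Definition 1, with the name read added to both $H$ and $K$. We identify $(q,\rho,H)$ with $(q,\rho,H,H)$.

The set $K$ will hold the names read since the last restart. It has no effect on the automaton.

**Example 3.** Let $\mathcal U$ be the storeless FRA with one state and two loops, labelled $(\mathsf{any},1^\bullet)$ and $(\mathsf{fr},1^\circledast)$. A configuration of $\mathcal U$ is just a history $H$.

**Remark 4** (General fresh LTSs). We work with FRAs because the fresh-orbit-finite systems of [2, Definition 5] may depend arbitrarily on $|H|$. For example, take one state, enable $(\mathsf{fr},a)$ when $a\notin H$, and enable $(\mathsf{halt},a)$ when a given Turing machine stops within $|H|$ steps. This meets that definition. Reachability of a $\mathsf{halt}$ step is expressible in μFHML and is equivalent to halting. So decidability for that class needs a further hypothesis, even without restarts. FRAs are not affected.

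## 3 Fresh HML with restarts (μFHML$^{\mathsf{now}}$)

We now extend the logic of [2] by one connective, and describe its evaluation game.

**Definition 5.** The formulas of μFHML$^{\mathsf{now}}$ are
$$\phi::= x=y\mid\phi\vee\phi\mid\neg\phi\mid\textstyle\bigvee_x\phi\mid И x.\phi\mid\langle t,x\rangle\phi\mid(\mu X(\vec x).\phi)(\vec y)\mid X(\vec y)\mid\mathsf{now}\,\phi .$$
Arities must match, and each recursion variable occurs under an even number of negations from its binder. The *depth* of a formula is the largest number of nested $\mathsf{now}$ operators in it. A formula is *stratified* if no subformula $\mathsf{now}\,\psi$ has a free recursion variable. A *sentence* has no free variables of either kind.

We use the usual duals $\wedge$, $\bigwedge$, $[t,x]$ and $\nu$, and write $\mathsf{tt}$ for $\bigvee_y y=y$. Name constants are treated as free value variables, which are in scope everywhere. No variable is rebound where it is already in scope.

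**Definition 6.** Fix an FRA. Let $\eta$ map the value variables in scope to names. Let $\xi$ map each recursion variable of arity $j$ to a function from $\mathbb A^j$ to sets of marked configurations. We define a set $\llbracket\phi\rrbracket_{\eta,\xi}$ of marked configurations. Equality, $\vee$ and $\neg$ have their usual meaning, and $\gamma=(q,\rho,H,K)$ belongs to

- $\llbracket\bigvee_x\phi\rrbracket_{\eta,\xi}$ if $\gamma\in\llbracket\phi\rrbracket_{\eta[x\mapsto a],\xi}$ for some $a\in\mathbb A$;
- $\llbracket И x.\phi\rrbracket_{\eta,\xi}$ if $\gamma\in\llbracket\phi\rrbracket_{\eta[x\mapsto a],\xi}$ for some $a\notin K\cup\mathrm{rng}(\eta)$;
- $\llbracket\langle t,x\rangle\phi\rrbracket_{\eta,\xi}$ if some $(t,\eta(x))$-successor of $\gamma$ is in $\llbracket\phi\rrbracket_{\eta,\xi}$;
- $\llbracket\mathsf{now}\,\phi\rrbracket_{\eta,\xi}$ if $(q,\rho,H,\emptyset)\in\llbracket\phi\rrbracket_{\eta,\xi}$.

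Finally, $\llbracket X(\vec y)\rrbracket_{\eta,\xi}=\xi(X)(\eta(\vec y))$ and
$$\llbracket(\mu X(\vec x).\phi)(\vec y)\rrbracket_{\eta,\xi}=\mathrm{lfp}\big(f\mapsto(\vec b\mapsto\llbracket\phi\rrbracket_{\eta[\vec x\mapsto\vec b],\xi[X\mapsto f]})\big)(\eta(\vec y)).$$

Without $\mathsf{now}$, the equality $K=H$ is preserved. The choice among sufficiently fresh names is then immaterial [2, Lemma 17], so depth 0 is exactly μFHML. After a restart the choice can matter, and И is no longer self-dual.

The *model checking* problem takes an FRA, a configuration with its history listed explicitly, a formula without free recursion variables, and values for its free value variables. It asks whether the configuration satisfies the formula.

**Example 7.** Assume a single tag, which we omit. The sentence $\pi=\mathsf{now}\,\nu X.И x.\langle x\rangle X$ defines #Path at every configuration. The sentence $\nu Y.(\pi\wedge\bigwedge_y[y]Y)$ says that #Path holds at every reachable configuration. Both are stratified of depth 1.

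**Example 8.** Over $\mathcal U$, define
$$\mathsf{New}\,\psi=И x.\langle\mathsf{fr},x\rangle\psi,\qquad \mathsf{Old}\,\psi=И x.(\neg\langle\mathsf{fr},x\rangle\mathsf{tt}\wedge\langle\mathsf{any},x\rangle\psi),\qquad\mathsf{Zero}=\neg\mathsf{Old}\,\mathsf{tt},$$
with $x$ not occurring in $\psi$. Thus $\mathsf{New}$ reads a name outside $H$, and $\mathsf{Old}$ moves a name from $H\setminus K$ into $K$. Both avoid the values of variables in scope. The sentence
$$\mathsf{now}\,\mu X.(\mathsf{Zero}\vee\mathsf{Old}\,\mathsf{Old}\,X)$$
holds at $H$ exactly when $|H|$ is even. So cutting histories down to a fixed size, however large, is unsound.

For the game, push negations down to equalities. This introduces a universal dual of И, while $\mathsf{now}$ commutes with negation.

**Definition 9.** The *evaluation game* of $\mathcal A$ and $\phi$ has positions $(\psi,\gamma,\eta)$. Here $\psi$ is a subformula occurrence, $\gamma$ is a marked configuration, and $\eta$ assigns names to the variables in scope at $\psi$.

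- A literal has no moves. It belongs to Attacker if true, and to Defender if false.
- At $\vee$, $\bigvee$, И and $\langle t,x\rangle$, Defender picks a disjunct, name or successor permitted by Definition 6. Attacker picks at their duals.
- At $\mathsf{now}\,\psi$, the only move empties $K$ and proceeds to $\psi$.
- At a fixpoint $(\sigma X(\vec x).\psi)(\vec y)$, with $\sigma\in\{\mu,\nu\}$, or at a call $X(\vec y)$ bound by it, the only move leads to $(\psi,\gamma,\eta'[\vec x\mapsto\eta(\vec y)])$. Here $\eta'$ is the restriction of $\eta$ to the variables in scope at the binder.

Positions of the last two kinds belong to Defender. Calls have ranks at most $2|\phi|+1$, odd for $\mu$, even for $\nu$, and larger for outer binders. All other ranks are 0. A player who cannot move loses. Defender wins an infinite play if the largest rank seen infinitely often is even.

We use the standard facts that parity games are positionally determined, and that they characterise truth in the modal μ-calculus over arbitrary transition systems [8, 3].

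**Lemma 10.** *If $\phi$ has no free recursion variables, then $\gamma\in\llbracket\phi\rrbracket_\eta$ iff Defender wins from $(\phi,\gamma,\eta)$.*

*Proof.* Take the pairs $(\gamma,\eta)$ as states of a transition system. Quantifiers, modalities, restarts and parameter passing are all modalities of this system, so $\phi$ becomes an ordinary μ-calculus formula. Its fixpoints are computed for all values of the outer variables at once. This agrees with Definition 6, because the body of a fixpoint passes those values unchanged to its recursive calls. Definition 9 is the usual game of the resulting formula, with some forced moves merged. ∎

The game shows that the restart in Example 7 is necessary. The proof is in Appendix A.

**Proposition 11.** *No formula of depth 0 defines #Path on all configurations of all FRAs.*

## 4 Sweep machines and lower bounds

Example 8 gives us two counters, $n=|H|$ and $c=|H\setminus K|$. The first can only grow. The second can only shrink, until a restart sets it to $n$. We isolate this behaviour in an alternating machine.

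**Definition 12.** A *sweep machine* $M$ is a finite directed graph of states, with an initial state $s_0$, in which each state has one of the six kinds below. Its configurations are triples $(s,c,n)$ with $0\le c\le n$. For sets $Y,Z$ of configurations, $(s,c,n)\in\mathrm{Pre}(Y,Z)$ means the following, where $s'$ ranges over the successors of $s$.

| Kind of $s$ | Condition |
|---|---|
| or | $(s',c,n)\in Y$ for some $s'$ |
| and | $(s',c,n)\in Y$ for all $s'$ |
| new | $(s',c,n+1)\in Y$ for some $s'$ |
| old | $c>0$ and $(s',c-1,n)\in Y$ for some $s'$ |
| zero | $c=0$ and $(s',c,n)\in Y$ for some $s'$ |
| now | $(s',n,n)\in Z$ for some $s'$ |

Let $\mathrm{Acc}_{-1}=\emptyset$. For $k\in\mathbb N$, let $\mathrm{Acc}_k$ be the least $Y$ with $Y=\mathrm{Pre}(Y,\mathrm{Acc}_{k-1})$. Let $\mathrm{Acc}_\infty$ be the least $Y$ with $Y=\mathrm{Pre}(Y,Y)$. Put
$$L_k(M)=\{n\mid(s_0,0,n)\in\mathrm{Acc}_k\}.$$

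A machine is given *succinctly* if its states are the bit strings of a given length, and its edges and kinds are defined by Boolean formulas. An explicit machine can be converted to this form in polynomial time.

The control of a sweep machine can be placed either in the automaton or in the formula. The translations are in Appendix B.

**Lemma 13.** *Let $k\in\mathbb N\cup\{\infty\}$.*

1. *There is a sentence $\alpha_k$, with three value variables and nullary recursion variables, with the following property. From an explicit $M$ one can compute in polynomial time a storeless FRA in which $(s_0,\emptyset,H)\models\alpha_k$ iff $|H|\in L_k(M)$.*
2. *From a succinct $M$ and $k$ (in unary, if finite) one can compute in polynomial time a sentence that holds at a configuration $H$ of $\mathcal U$ iff $|H|\in L_k(M)$.*

*For finite $k$ these sentences are stratified of depth $k$. For $k=\infty$ they contain one fixpoint and one $\mathsf{now}$.*

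We describe machines by equations such as $s=\mathsf{zero}\,s'\vee\mathsf{old}\,s$, where every occurrence of an operator stands for a state of that kind. We write $\top$ and $\bot$ for an and-state and an or-state without successors.

**Proposition 14.** *It is undecidable whether $0\in L_\infty(M)$.*

*Proof.* For integers $u>v\ge1$ and a state $s$, introduce the following states, with new copies of $m$ and $m'$ for each use:
$$\begin{aligned}\mathrm{mul}(u,v,s)&=\mathsf{now}\ m,& m&=\mathsf{zero}\,s\ \vee\ \mathsf{old}^{v}\,\mathsf{new}^{u-v}\,m,\\ \mathrm{ndiv}(v,s)&=\mathsf{now}\ m',& m'&=\textstyle\bigvee_{0<j<v}\mathsf{old}^{j}\,\mathsf{zero}\,s\ \vee\ \mathsf{old}^{v}\,m'.\end{aligned}$$
Started with second counter $n$, the first gadget reaches its exit $s$ iff $v\mid n$, and then does so at $(s,0,nu/v)$. The second reaches its exit iff $v\nmid n$, and then does so at $(s,0,n)$.

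Take a Minsky machine with counters $a_2,a_3$, both initially zero. Represent their values by any number $2^{a_2}3^{a_3}5^e$. Each instruction $l$ becomes a state $[l]$:

- "increment $a_p$ and go to $l'$" becomes $\mathrm{mul}(p,1,[l'])$;
- "if $a_p>0$, decrement it and go to $l'$, else go to $l''$" becomes $\mathrm{mul}(5,p,[l'])\vee\mathrm{ndiv}(p,[l''])$;
- "halt" becomes $\top$.

The factor 5 lets $n$ grow even during a decrement. Put $s_0=\mathsf{new}\,[l_0]$, where $l_0$ is the first instruction. The only and-state is $\top$, so $\mathrm{Acc}_\infty$ consists of the configurations from which $\top$ is reachable. Hence $0\in L_\infty(M)$ iff the Minsky machine halts, which is undecidable [14]. ∎

This simulation spends one restart per instruction. With only $k$ restarts, a whole computation has to fit between two of them.

A *bounded machine* $T$ is a deterministic one-tape Turing machine that runs forever on a tape with end markers $\triangleright$ and $\triangleleft$. It never crosses, erases or creates a marker, and its head may stand still. It has an initial state $q_0$ and a *signal* state $q_*$. For $P\ge4$, run $T$ on cells $0,\dots,P-1$, with blanks between the markers and the head on $\triangleright$. Let $\mathrm{Sig}(T,P)$ be the set of times at which it scans $\triangleright$ in state $q_*$.

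Let $\Gamma$ consist of the tape symbols and the pairs of a state and a symbol. For $t\in\mathbb N$ and $j\in\mathbb Z$, let $\mathrm{cell}(t,j)\in\Gamma$ describe cell $j\bmod P$ at time $t$. Adjacent copies of the tape do not interact. So there is a function $f:\Gamma^3\to\Gamma$, independent of $P$ and computable from $T$ in polynomial time, with
$$\mathrm{cell}(t+1,j)=f\big(\mathrm{cell}(t,j-1),\mathrm{cell}(t,j),\mathrm{cell}(t,j+1)\big).\tag{1}$$
Writing $\star=(q_*,\triangleright)$, we have
$$\mathrm{cell}(t,j)=\star\iff P\mid j\ \text{ and }\ t\in\mathrm{Sig}(T,P).\tag{2}$$

**Definition 15.** A pair of states $(\mathit{yes},\mathit{no})$ is a *depth-$i$ test* for $Z\subseteq\mathbb N$ if, for all finite $k\ge i$ and all $c\le n$,
$$(\mathit{yes},c,n)\in\mathrm{Acc}_k\iff n\in Z,\qquad(\mathit{no},c,n)\in\mathrm{Acc}_k\iff n\notin Z.$$

The first test uses $c$ as time and keeps the tape address in the state.

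**Lemma 16.** *For a bounded machine $T$ and $P=2^m\ge4$, there is a sweep machine with a depth-1 test for $\mathrm{Sig}(T,P)$. It can be built explicitly in time polynomial in $|T|+P$, and succinctly in time polynomial in $|T|+m$.*

*Proof.* For $g\in\Gamma$ and $j\in\mathbb Z/P\mathbb Z$, let $I_{g,j}$ be $\top$ if $\mathrm{cell}(0,j)=g$ and $\bot$ otherwise. Put
$$[g,j]=\mathsf{zero}\,I_{g,j}\ \vee\ \mathsf{old}\bigvee_{f(g_1,g_2,g_3)=g}\big([g_1,j-1]\wedge[g_2,j]\wedge[g_3,j+1]\big).$$
For every $k\ge0$, induction on $c$ using (1) shows that $([g,j],c,n)\in\mathrm{Acc}_k$ iff $\mathrm{cell}(c,j)=g$. By (2), we may take
$$\mathit{yes}=\mathsf{now}\,[\star,0],\qquad\mathit{no}=\mathsf{now}\textstyle\bigvee_{g\ne\star}[g,0].$$

Every state can be named by one of $|T|^{O(1)}$ labels together with an address $j$. Kinds depend only on the label. Edges need only the operations $j\pm1$ and comparisons with $0$ and $-1$, which have Boolean formulas of size polynomial in $m$. Unused bit strings are or-states without successors. ∎

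The next lemma is the main step. It keeps the tape address in $n$, so that the period of one test becomes the tape length of the next. There are two obstacles: $n$ cannot decrease, and a restart always enters at $c=n$. We handle the first by skewing the computation table, as for one-way cellular automata [6]. We handle the second by reading the result off a diagonal of the periodic table.

**Lemma 17.** *Suppose a sweep machine has a depth-$i$ test for $P\mathbb N$, where $P\ge4$, and let $T$ be a bounded machine. By adding $|T|^{O(1)}$ states, computable in polynomial time without knowing $P$, we obtain a depth-$(i+1)$ test for*
$$\{n\in\mathrm{Sig}(T,P)\ :\ P\mid 2n\}.$$

*Proof.* Let $(\mathit{yes},\mathit{no})$ be the given test. We add no edges out of existing states, so it remains a test. Define
$$I_{(q_0,\triangleright)}=\mathit{yes},\qquad I_{\triangleleft}=\mathsf{new}\,\mathit{yes},\qquad I_{\mathrm{blank}}=\mathit{no}\wedge\mathsf{new}\,\mathit{no},$$
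and $I_g=\bot$ for all other $g\in\Gamma$. For $k\ge i$ we then have $(I_g,0,n)\in\mathrm{Acc}_k$ iff $\mathrm{cell}(0,n)=g$. Now add
$$[g]=\mathsf{zero}\,I_g\ \vee\ \mathsf{old}\bigvee_{f(g_1,g_2,g_3)=g}\big([g_1]\wedge\mathsf{new}\,[g_2]\wedge\mathsf{new}\,\mathsf{new}\,[g_3]\big).$$
We claim that, for $k\ge i$ and $c\le n$,
$$([g],c,n)\in\mathrm{Acc}_k\iff\mathrm{cell}(c,n+c)=g.\tag{3}$$

We use induction on $c$, for all $n$ at once. The case $c=0$ was just shown. For $c>0$, the left side says that, for some triple with $f(g_1,g_2,g_3)=g$, the configurations
$$([g_1],c-1,n),\qquad([g_2],c-1,n+1),\qquad([g_3],c-1,n+2)$$
are in $\mathrm{Acc}_k$. By induction, this means that $g_1,g_2,g_3$ are the contents of cells $n+c-1$, $n+c$ and $n+c+1$ at time $c-1$. Equation (1) gives (3).

Put $\mathit{yes}'=\mathsf{now}\,[\star]$ and $\mathit{no}'=\mathsf{now}\bigvee_{g\ne\star}[g]$. For $k\ge i+1$, statement (3) for $\mathrm{Acc}_{k-1}$ shows that these states test whether $\mathrm{cell}(n,2n)=\star$. Now apply (2). ∎

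**Proposition 18.** *Let $k\ge1$ and $m\ge2$.*

1. *There is a succinct machine $M$, of size polynomial in $k+m$, with $L_k(M)=P\mathbb N$ for some $P\ge\exp_{k+1}(m)$.*
2. *For fixed $k$, deciding whether $0\in L_k(M)$ is $(k-1)$-EXPSPACE-hard for explicit $M$ and $k$-EXPSPACE-hard for succinct $M$. With $k$ in the input, in unary, it is TOWER-hard for succinct $M$.*

*Proof.* Let $C$ be a bounded machine that treats its inner cells as a base-4 number, with blank as zero. It repeatedly adds one and returns to $\triangleright$. It re-enters $q_0$ exactly on returning from an overflow, and its signal state is $q_0$. At those times it is back in its initial configuration. Hence $\mathrm{Sig}(C,P)=\tau\mathbb N$ for some $\tau\ge4^{P-2}\ge2^P$.

The set $\{n:\tau\mid n\text{ and }P\mid2n\}$ equals $P'\mathbb N$ for a positive multiple $P'$ of $\tau$. Start with $P_0=2^m$, apply Lemma 16 to $C$, and then apply Lemma 17 to $C$ repeatedly. For each $i\ge1$ this gives a depth-$i$ test for a set $P_i\mathbb N$ with $P_i\ge\exp_i(P_0)$. Taking $i=k$ and $s_0=\mathit{yes}$ proves part 1.

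For part 2, take a deterministic machine deciding a given language, and an input $w$. Choose $m$ so that $w$, the computation on $w$ and two end markers fit in $\exp_{k-1}(2^m)$ cells. Let $T_w$ be the bounded machine that writes $w$ and carries out this computation. On acceptance it moves to $\triangleright$ and stays there in state $q_*$. Otherwise it never enters $q_*$. Then $\mathrm{Sig}(T_w,P_{k-1})$ is cofinite if $w$ is accepted, and empty if not.

Use $T_w$ in place of $C$ at the last of the $k$ stages. This gives a depth-$k$ test for a set $Z$ that is nonempty iff $w$ is accepted. With $s_0=\mathit{yes}\vee\mathsf{new}\,s_0$, minimality of $\mathrm{Acc}_k$ gives $0\in L_k(M)$ iff $Z\ne\emptyset$.

For a language in $(k-1)$-EXPSPACE we can take $m=O(\log|w|)$, so the explicit construction is polynomial. For $k$-EXPSPACE we can take $m=|w|^{O(1)}$, so the succinct construction is polynomial. The latter is also polynomial in $k$. Letting $k$ be an elementary function of $|w|$ therefore gives TOWER-hardness. ∎

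## 5 Counter games and model checking

We now show that the two counters of Section 4 are the only unbounded information that a formula can use. This leads to matching upper bounds.

Fix an $r$-FRA $\mathcal A$ and a formula $\phi$ without free recursion variables, with negations pushed down. Let $N$ be $r+1$ plus the number of value variables of $\phi$.

The *type* of a position $(\psi,(q,\rho,H,K),\eta)$ records:

- $\psi$, $q$ and $\min(|K|,N)$;
- which of the available registers and variables in scope hold equal names;
- for each of these names, whether it lies in $K$, in $H\setminus K$, or outside $H$.

Let $V$ be the set of all such records. Both $|V|$ and $N$ are at most
$$\lambda=|\mathcal A|+|\phi|\cdot|Q|\cdot(3N)^N(N+1).$$

**Definition 19.** A *counter game* on $V$ gives each type an owner and a rank, and has sets of rules
$$\Delta_j\subseteq V\times\{\mathsf{stay},\mathsf{old},\mathsf{new},\mathsf{now}\}\times V\qquad(0\le j\le N),$$
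with no $\mathsf{old}$ rule in $\Delta_0$. It is the parity game on $V\times\mathbb N\times\mathbb N$ in which a rule $(v,o,v')\in\Delta_{\min(c,N)}$ leads from $(v,c,n)$ to
$$(v',c,n),\qquad(v',c-1,n),\qquad(v',c,n+1)\qquad\text{or}\qquad(v',n,n),$$
for the four values of $o$ respectively.

**Lemma 20.** *In time polynomial in $\lambda$, one can compute a counter game such that each position of the evaluation game has the same winner as $(v,|H\setminus K|,|H|)$, where $v$ is its type. The $\mathsf{now}$ rules are exactly the rules leaving subformulas $\mathsf{now}\,\psi$. If $\mathcal A$ has no globally fresh transitions, a finite game with at most $|V|$ positions and the same ranks suffices.*

The proof is a case analysis, given in Appendix C.

Suppose now that $\phi$ is stratified of depth at most $k$, where $k\ge1$. A type has *level* $k-j$ if its subformula lies strictly inside exactly $j$ restarts. Let $V_i$ be the set of types of level $i$. A $\mathsf{now}$ move lowers the level by one and, by stratification, all other moves preserve it. So all that level $i+1$ needs to know about lower levels is the sequence of sets
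$$D_i(n)=\{v\in V_i\mid\text{Defender wins from }(v,n,n)\}.$$
We put $D_{-1}(n)=\emptyset$.

**Definition 21.** A *generator of width $s$* for a sequence $D$ consists of a string $z_0\in\{0,1\}^s$, a function $\mathrm{next}:\{0,1\}^s\to\{0,1\}^s$ and a function $\mathrm{out}$ on $\{0,1\}^s$. We require $D(n)=\mathrm{out}(z_n)$, where $z_{n+1}=\mathrm{next}(z_n)$.

Given a generator of width $s$ for $D_{i-1}$, define the *folded game* of level $i$ on $V_i\times\mathbb N\times\{0,1\}^s$. It has the rules of the counter game, with two changes. A $\mathsf{new}$ move replaces the string $z$ by $\mathrm{next}(z)$. A $\mathsf{now}$ move to $v'$ ends the play, and Defender wins iff $v'\in\mathrm{out}(z)$.

Parity games are determined and ignore finite prefixes, so a move that leaves level $i$ for good can be replaced by its outcome. After this replacement, $(v,c,n)\mapsto(v,c,z_n)$ is a bisimulation. Hence, for $v\in V_i$,
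$$(v,c,n)\text{ in the counter game and }(v,c,z_n)\text{ in the folded game have the same winner.}\tag{4}$$

**Lemma 22.** *For $0\le i<k$, the sequence $D_i$ has a generator of width $s_i\le\exp_i(5\lambda)$. Its three components are computable in space polynomial in $\lambda+s_i+i$, for a polynomial independent of $i$.*

*Proof.* The sequence $D_{-1}$ has a generator of width $s_{-1}=0$. Suppose we have one for $D_{i-1}$, and put $G=\{0,1\}^{s_{i-1}}$. Let $R_c\subseteq V_i\times G$ consist of the pairs $(v,z)$ such that Defender wins the folded game from $(v,c,z)$.

For $j\le N$ and $R\subseteq V_i\times G$, consider the following finite game on $V_i\times G$. It uses the rules $\Delta_j$ as the folded game does, except that an $\mathsf{old}$ move to $(v',z)$ ends the play, and Defender wins iff $(v',z)\in R$. Let $F_j(R)$ be Defender's winning region. Since $c$ never increases in the folded game, we can again replace moves by their outcomes, and obtain
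$$R_0=F_0(\emptyset),\qquad R_{c+1}=F_{\min(c+1,N)}(R_c).$$
By (4), $D_i(n)=\{v\mid(v,z_n)\in R_n\}$.

The $n$-th string of the new generator encodes the triple $(z_n,\min(n,N),R_n)$. Its functions are
$$\mathrm{next}'(z,j,R)=(\mathrm{next}(z),j',F_{j'}(R)),\qquad\mathrm{out}'(z,j,R)=\{v\mid(v,z)\in R\},$$
where $j'=\min(j+1,N)$. Strings that encode no triple are left fixed and output $\emptyset$. The width is
$$s_i=s_{i-1}+N+|V|\cdot2^{s_{i-1}}.$$
We have $s_0+3\lambda\le5\lambda$ and $s_i+3\lambda\le6\lambda\cdot2^{s_{i-1}}\le2^{s_{i-1}+3\lambda}$. This gives the stated bound.

To compute $F_j(R)$, write out its finite game using the old generator, and solve it by trying all positional strategies. Beyond the space needed for the old generator, this takes space polynomial in $\lambda+s_i$. Summing over the levels gives the space bound. ∎

One more application of this construction would cost an exponential too many. At the top level, however, $c$ is always 0. We can therefore guess a strategy one value of $n$ at a time and keep only a short summary of it (Appendix C).

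**Lemma 23.** *For $v\in V_k$, the winner from $(v,0,n)$ can be computed in space polynomial in $\lambda+s_{k-1}+k+\log(n+1)$.*

**Theorem 24.** *Model checking μFHML$^{\mathsf{now}}$ on FRAs has the following complexity.*

1. *For each $k\ge1$, it is $k$-EXPSPACE-complete for stratified formulas of depth at most $k$. Hardness holds on $\mathcal U$.*
2. *If, in addition, the total number of registers and value variables is at most a constant $b\ge4$, it is $(k-1)$-EXPSPACE-complete. Hardness holds for the fixed sentence $\alpha_k$ on storeless FRAs.*
3. *For all stratified formulas it is TOWER-complete. Hardness holds on $\mathcal U$.*
4. *Without stratification it is undecidable, even for sentences with one fixpoint and one restart. This holds on $\mathcal U$, and also for the fixed sentence $\alpha_\infty$ on storeless FRAs.*
5. *On FRAs without globally fresh transitions, it is in EXPTIME for all formulas.*

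*All lower bounds hold from the empty history.*

*Proof.* The lower bounds follow from Lemma 13 with Propositions 14 and 18.

For the upper bounds in parts 1–3, note that the initial position has $K=H$, and hence $c=0$. By Lemmas 10, 20, 22 and 23, the problem is decidable in space polynomial in $\exp_{k-1}(5\lambda)$ and the input size. The number $\lambda$ is at most exponential in the input size, and it is polynomial when $N$ is bounded. For part 3, take $k=|\phi|$.

For part 5, the finite game of Lemma 20 has $O(|\phi|)$ ranks. It can be solved in time $\lambda^{O(|\phi|)}$ by the standard algorithms [3]. ∎

**Corollary 25.**

1. *For every $k\ge0$, some stratified sentence of depth $k+1$ is not equivalent, over FRA configurations, to any stratified sentence of depth at most $k$.*
2. *Let $k\ge1$. For a stratified sentence $\phi$ of depth $k$, the set $\{|H| : H\models\phi\text{ in }\mathcal U\}$ is ultimately periodic, with period at most $\exp_{k+1}(|\phi|^{O(1)})$. Conversely, for each $m\ge2$, some such sentence of size polynomial in $k+m$ has least period at least $\exp_{k+1}(m)$.*

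*Proof.* For $k=0$, part 1 is Example 7 with Proposition 11. For $k\ge1$, checking $\alpha_{k+1}$ on storeless FRAs is $k$-EXPSPACE-hard, whereas checking a fixed stratified sentence of depth at most $k$ on them is in $(k-1)$-EXPSPACE. The space hierarchy theorem separates the two.

For part 2, the type of the initial position is constant once $n=|H|\ge N$. By (4), truth then depends only on the string $z_n$ of the generator for $D_{k-1}$. The sequence $(z_n)$ is ultimately periodic, with period at most $2^{s_{k-1}}\le\exp_k(5\lambda)$. The converse is Proposition 18(1) with Lemma 13(2). ∎

## 6 Conclusion

The exponential bound of [2] relies on the formula and the automaton sharing one history. Once the formula can restart its own, it can count the names that only the automaton remembers. Each nested restart then costs one exponential, and recursion through a restart gives undecidability. Bounding registers and arities, as suggested in [2], does not avoid this, since our lower bounds for fixed sentences use no stored names and only nullary recursion.

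We have not determined the exact cost for a fixed stratified sentence of depth $k$ on FRAs with unboundedly many registers. In the worst case, Theorem 24 places it between $(k-1)$-EXPSPACE and $k$-EXPSPACE. It would also be useful to classify the weaker logic that adds only a path quantifier for #Path, because our reductions rely on the universal test $\mathsf{Zero}$ after a restart.

## A Proofs from Section 3

**Proof of Proposition 11.** Let $\phi$ have depth 0 and $w$ value variables, and put $m=w+2$. For $j\in\{m-1,m\}$, define a $j$-FRA $\mathcal B_j$ with one tag and states $p_0,\dots,p_m$. For $i<m$, all registers are available at $p_i$, and for each register there is a transition from $p_i$ to $p_{i+1}$ that reads it. At $p_m$ no register is available, and there is a loop labelled $1^\circledast$.

Start at $p_0$, with the registers holding a set $R$ of $j$ names that avoids the constants of $\phi$, and with history $R$. The first $m$ names of an infinite path come from $R$, and all later ones are new. So #Path holds for $j=m$ and fails for $j=m-1$.

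In both evaluation games, $K=H$ throughout. Use primes for the second game, and relate two positions if

- they have the same subformula and the same state $p_i$;
- $|H\setminus R|=|H'\setminus R'|$;
- the map $\eta(x)\mapsto\eta'(x)$ is a well-defined injection that respects the three regions $R$, $H\setminus R$ and $\mathbb A\setminus H$.

Here $R$ and $R'$ always denote the initial register contents. The initial positions are related, and related positions agree on literals.

A region contains a name outside $\mathrm{rng}(\eta)$ iff its counterpart contains a name outside $\mathrm{rng}(\eta')$. This holds because $|R|,|R'|>w$, the middle regions have equal size, and the last regions are infinite. So quantifier moves can be matched in both directions.

Whether a name can be read depends only on the state and the name's region. Reading either changes no region, or moves that name from $\mathbb A\setminus H$ to $H\setminus R$ on both sides. So modal moves can be matched. Boolean and fixpoint moves are copied.

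The relation is thus a bisimulation of games. By Lemma 10, $\phi$ does not distinguish the two initial configurations. ∎

## B Proofs from Section 4

**Proof of Lemma 13.** Both parts use one scheme. Suppose that $\mathsf{Is}_\kappa$ says that the current machine state has kind $\kappa$, and that $\Diamond$ and $\Box$ quantify over its successors. With the abbreviations of Example 8, put
$$\begin{aligned}B(\theta,\theta')={}&(\mathsf{Is}_{\rm or}\wedge\Diamond\theta)\vee(\mathsf{Is}_{\rm and}\wedge\Box\theta)\vee(\mathsf{Is}_{\rm new}\wedge\mathsf{New}\,\Diamond\theta)\vee(\mathsf{Is}_{\rm old}\wedge\mathsf{Old}\,\Diamond\theta)\\&\vee(\mathsf{Is}_{\rm zero}\wedge\mathsf{Zero}\wedge\Diamond\theta)\vee(\mathsf{Is}_{\rm now}\wedge\mathsf{now}\,\Diamond\theta').\end{aligned}$$
Define
$$\Phi_k=\mu X_k.B(X_k,\Phi_{k-1}),\qquad\Phi_\infty=\mu X.B(X,X),$$
omitting the last disjunct in $\Phi_0$. Since $\Phi_{k-1}$ occurs once in $\Phi_k$, the size grows linearly with $k$. The claims on depth, stratification and the numbers of operators can be read off these definitions.

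*Construction for part 1.* The FRA has the states of $M$. Each state has the two loops of $\mathcal U$, and a loop $(\kappa,1^\bullet)$ whose tag is its kind. Each edge of $M$ becomes a transition $(\mathsf e,1^\bullet)$. Put
$$\mathsf{Is}_\kappa=\langle\kappa,d\rangle\mathsf{tt},\qquad\Diamond\theta=\langle\mathsf e,d\rangle\theta,\qquad\Box\theta=[\mathsf e,d]\theta,\qquad\alpha_k=И d.\Phi_k.$$
The value variables are $d$, the $x$ of Example 8, and the $y$ of $\mathsf{tt}$. Let $D$ be the singleton containing the value of $d$. The *represented state* is the state of the FRA.

*Construction for part 2.* The sentence starts with $И d_0.И d_1$. Let $D$ consist of the two distinct names chosen, which stand for the bits 0 and 1. Each fixpoint gets its own vector $\vec z$ of parameters, whose values spell the represented state. The outermost fixpoint is applied to the code of $s_0$.

Replacing bit $i$ by $z_i=d_1$ turns the Boolean formulas of $M$ into formulas $\mathsf{Is}_\kappa(\vec z)$ and $E(\vec z,\vec y)$. Include in $E$ the conjuncts $y_i=d_0\vee y_i=d_1$, and put
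$$\Diamond\theta=\textstyle\bigvee_{\vec y}\,(E(\vec z,\vec y)\wedge\theta(\vec y)),\qquad\Box\theta=\bigwedge_{\vec y}\,(\neg E(\vec z,\vec y)\vee\theta(\vec y)).$$
On arguments from $D$, the body of a fixpoint depends only on calls with arguments from $D$. We may therefore ignore all other arguments.

*Correctness.* In both cases, map a marked configuration with represented state $s$ to the machine configuration
$$(s,c,n)=\big(s,\ |H\setminus(K\cup D)|,\ |H\setminus D|\big).$$
The names in $D$ are chosen outside the initial history $H_0$, so the initial image is $(s_0,0,|H_0|)$. Whenever an И inside $B$ is evaluated, the values of the variables in scope form exactly the set $D$. It follows that:

- $\Diamond$ and $\Box$ range over the successors of $s$ and preserve $c$ and $n$, since they read no name outside $D$;
- $\mathsf{New}$ can always be executed, and every way of doing so preserves $c$ and increments $n$;
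- $\mathsf{Old}$ can be executed iff $c>0$, and every way of doing so decrements $c$ and preserves $n$;
- $\mathsf{Zero}$ holds iff $c=0$;
- $\mathsf{now}$ sets $c$ to $n$.

So if $\theta$ and $\theta'$ denote the preimages of $Y$ and $Z$, then $B(\theta,\theta')$ denotes the preimage of $\mathrm{Pre}(Y,Z)$. Preimages commute with unions. By induction on fixpoint approximants, and on $k$ when it is finite, $\Phi_k$ denotes the preimage of $\mathrm{Acc}_k$. ∎

## C Proofs from Section 5

**Proof of Lemma 20.** Put $c=|H\setminus K|$ and $n=|H|$. Call a name *active* if it is held by a register or by a variable in scope. There are fewer than $N$ active names. The type determines the owner and the rank of a position, including at literals. We check that the type and $\min(c,N)$ determine the possible pairs of a counter operation and a successor type.

*Boolean and fixpoint moves.* These change the subformula, and may copy or drop variables. The new type is determined by the old type and the move. The operation is $\mathsf{stay}$.

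*Quantifiers.* The chosen name is either active, or an inactive name in one of the three regions. An inactive name outside $H$ always exists. One in $K$ exists iff $\min(|K|,N)$ exceeds the number of active names in $K$. One in $H\setminus K$ exists iff $\min(c,N)$ exceeds the number of active names there. The quantifier И and its dual permit exactly the inactive names outside $K$, and the active names outside $K$ that no variable holds. Each option determines the new type. The operation is $\mathsf{stay}$.

*Modalities.* The name $a$ to be read is active. So the type tells which register holds it, if any, and whether it is in $H$. This determines the enabled transitions and their effect on the registers. The operation is $\mathsf{stay}$ if $a\in K$, $\mathsf{old}$ if $a\in H\setminus K$, and $\mathsf{new}$ if $a\notin H$. In the last two cases, $a$ moves to $K$ and the capped size of $K$ is incremented.

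*Restarts.* All active names in $K$ move to $H\setminus K$, and the size of $K$ becomes 0. The operation is $\mathsf{now}$.

These cases define the sets $\Delta_j$ in time polynomial in $\lambda$. We omit $\mathsf{old}$ rules from $\Delta_0$, since no actual position uses them. The map to $(v,c,n)$ sends the successors of each position onto the successors of its image. It is therefore a bisimulation and preserves winners.

Without globally fresh transitions, no move depends on $H$. We then merge the two regions outside $K$ and drop $c$ and $n$. The merged region always contains an inactive name. The same case analysis now gives a bisimulation with a finite game on the merged types. ∎

**Proof of Lemma 23.** Take the generator for $D_{k-1}$ and compute $z_n$ by iteration. By (4), it suffices to solve the folded game of level $k$ from $(v,0,z_n)$. Only $\Delta_0$ is used, so this is a finite game on pairs $(u,z)$ with $u\in V_k$ and $z\in\{0,1\}^{s_{k-1}}$.

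A *local strategy* $\sigma$ picks one rule of $\Delta_0$ for each Defender type in $V_k$ that has one. Its *summary at $z$* is a graph on $V_k\cup\{\dagger\}$ with edges labelled by ranks. It has the following edges:

- $(u,p,u')$, if some play from $(u,z)$ consistent with $\sigma$ makes finitely many $\mathsf{stay}$ moves and then a $\mathsf{new}$ move to $u'$, and $p$ is the largest rank seen before that move;
- $(u,0,\dagger)$, if Attacker wins some play from $(u,z)$, finite or infinite, that is consistent with $\sigma$ and has no $\mathsf{new}$ move;
- $(\dagger,1,\dagger)$.

A summary has size polynomial in $\lambda$, and can be computed from $\sigma$ and $\mathrm{out}(z)$ by graph search. Summaries compose as relations, taking the maximum of the labels.

A sequence $\sigma_0,\sigma_1,\dots$ defines the strategy that uses $\sigma_j$ after exactly $j$ $\mathsf{new}$ moves. Cut each play at its $\mathsf{new}$ moves. We see that this strategy fails from $(v,z_n)$ iff the successive summaries contain an infinite path from $v$ whose largest recurring label is odd.

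The algorithm guesses $a+b$ local strategies one at a time, for some $a,b\ge1$, and applies $\mathrm{next}$ after each. It stores only:

- the current string, and the string reached after $a$ steps;
- the composite $S_1$ of the first $a$ summaries;
- the composite $S_2$ of the remaining $b$ summaries.

It accepts if the two strings agree at the end, and no cycle of $S_2$ with odd largest label is reachable in $S_2$ from an $S_1$-successor of $v$.

If the algorithm accepts, then playing the first $a$ local strategies and repeating the last $b$ forever wins for Defender. Conversely, a positional winning strategy assigns a local strategy to each string. The sequence $z_n,z_{n+1},\dots$ eventually cycles, so this assignment yields an accepting guess.

The algorithm is nondeterministic and uses space within the stated bound. Savitch's theorem [4] makes it deterministic at a quadratic cost in space. ∎
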